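\documentclass[11pt,leqno]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\sco}[3]{\mathit{score}_{#1}^{#2}(#3)}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wone}{\mathrm{W}[1]}

\begin{document}

\title{Witness Size and Control Complexity\\ in Fallback Voting with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erd\'elyi, Piras, and Rothe showed that fallback voting resists all $14$ standard types of candidate control, as do plurality voting and sincere-strategy preference-based approval voting (SP-AV). We determine how far this resistance reaches in terms of the number $n$ of voters. Under plurality and SP-AV, a candidate who is not the unique winner already fails to be the unique winner of a subelection with at most $2n+2$ candidates. We construct fallback elections in which a losing candidate is the unique winner of every subelection that contains him or her and has at most $n^{(1/2-o(1))n}$ candidates, and we prove that the constant $1/2$ is optimal. Both bounds are unconditional and also hold for Bucklin voting.

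We then classify candidate control in fallback voting, in the unique-winner model, with $n$ as the parameter. With $m$ candidates, all $14$ problems can be solved in time $m^{O(n)}$. Nine are $\wone$-hard: the seven constructive problems and the two destructive partition problems in which ties promote. The other five are fixed-parameter tractable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many uses of voting, a few voters choose among a large number of alternatives. A committee may rank hundreds of applicants, and a handful of search engines may rank millions of pages. Whoever decides which alternatives take part then has considerable power. Bartholdi, Tovey, and Trick~\cite{BTT92} formalized this power as \emph{electoral control} and proposed computational hardness as a defense. Their chair is \emph{constructive}, wanting a given candidate to win. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07} added the \emph{destructive} chair, who wants a given candidate not to win.

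Erd\'elyi, Piras, and Rothe~\cite{EPR10} proved that all $14$ standard candidate control problems are NP-hard for the fallback voting system of Brams and Sanver~\cite{BS09}. The same is true of plurality~\cite{BTT92,HHR07} and of SP-AV~\cite{ENR09}, so NP-hardness of candidate control does not tell these three systems apart. The starting point of~\cite{EPR10} is that fallback voting, unlike approval voting, violates the unique version of the Weak Axiom of Revealed Preference (Unique-WARP): which of two candidates prevails can depend on who else runs.

We ask how many other candidates it can depend on. Call a set of candidates a \emph{witness against $c$} if it contains $c$ and $c$ is not its unique winner. Every destructive attack by candidate control has to produce a witness. If there is a witness at all, then approval voting has one with two candidates, and plurality and SP-AV have one with at most $2n+2$ candidates, where $n$ is the number of voters. Our main result is that the corresponding number for fallback voting is
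\[
n^{(1/2+o(1))n}.
\]
The lower bound holds even if every voter approves of and ranks all candidates, that is, for Bucklin voting. We also determine which of the $14$ resistances persist when $n$ is treated as a parameter. In the unique-winner model, nine of the problems are $\wone$-hard and five are fixed-parameter tractable. For destructive control by partition of candidates, the answer depends on the tie-handling rule alone.

The closest earlier work is the following. Erd\'elyi and Fellows~\cite{EF10} and Erd\'elyi et al.~\cite{EFRS15} strengthened the results of~\cite{EPR10} on adding and deleting candidates to $\mathrm{W}[2]$-hardness. Their parameter is the number of candidates added or deleted, and the number of voters is unrestricted. The latter paper also proves $20$ resistances for fallback voting and extends those for candidate control to Bucklin voting. Chen et al.~\cite{CFNT17} studied adding and deleting candidates with the number of voters as the parameter. For plurality, they found the constructive cases $\wone$-hard and the destructive cases fixed-parameter tractable. We know of no such results for fallback voting, and of no earlier bounds on its witness size.

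We borrow several ideas. The contest between two strong candidates, whom the others push down the ballots, comes from~\cite{EPR10}. Checking incidences in a graph by two oppositely ordered votes comes from~\cite{CFNT17}. Forcing large numbers by repeated doubling is standard in integer programming (see, e.g., \cite{KPW20,RW24}). Our bounds on witness size rest on two theorems of Alon and V\~u~\cite{AV97}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:concl} lists what remains open. The theorems we quote are collected in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Elections and Electoral Control}

An election $(C,V)$ has a set $C$ of $m$ candidates and a list $V$ of $n$ votes. For $X\subseteq C$, the \emph{subelection} $(X,V)$ arises by striking the candidates outside $X$ from each vote. We refer to its winners as the winners of~$X$.

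In a candidate control problem, we are given $(C,V)$ and a distinguished candidate. As in~\cite{EPR10}, we use the unique-winner model. The constructive chair wants the distinguished candidate to be the only winner of the resulting election, and the destructive chair wants to prevent this. The chair's actions are as follows.
\begin{itemize}
\item \emph{Adding candidates.} A set $C_0\subseteq C$ of qualified candidates, including the distinguished one, is given. The chair picks a subelection $X\supseteq C_0$. The number $\|X-C_0\|$ of added spoilers is either limited by a given bound or unlimited.
\item \emph{Deleting candidates.} The chair removes at most a given number of candidates other than the distinguished one.
\item \emph{Partition of candidates.} The chair splits $C$ into $C_1$ and~$C_2$. The survivors of $C_1$ meet all of $C_2$ in a final round.
\item \emph{Run-off partition of candidates.} The survivors of $C_1$ meet the survivors of $C_2$ in a final round.
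\end{itemize}
In model TP (ties promote), all winners of a first-round subelection survive. In model TE (ties eliminate), only a unique winner does. This gives seven constructive and seven destructive problems.

A problem is \emph{fixed-parameter tractable} (FPT) in $n$ if it can be solved in time $f(n)\cdot\poly(m)$ for some computable~$f$. A $\wone$-hard problem is not fixed-parameter tractable unless $\mathrm{FPT}=\wone$.

\subsection{Fallback Voting}

\begin{definition}[\cite{BS09}]
In \emph{fallback voting} (FV), a vote is a ranked, possibly empty list of the candidates that the voter approves of. For $y\in X\subseteq C$ and $i\geq0$, the \emph{level~$i$ score} $\sco{X}{i}{y}$ counts the votes of $(X,V)$ that have $y$ among their first $i$ entries. A score above $n/2$ is a \emph{majority}. If $\ell$ is the least level on which some candidate has a majority, then $X$ is \emph{decided on level~$\ell$}, and the candidates with the largest level~$\ell$ score win. If there is no such level, the candidates with the most approvals win.
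\end{definition}

\emph{Bucklin voting} (BV) is the special case in which every vote lists all candidates. We write down only the approved part of a vote. A set inside a vote stands for its members in a fixed order. The next lemma is immediate from the definition.

\begin{lemma}
\label{lem:criterion}
Let $c,d\in X$ be distinct and let $\ell\geq1$. If
\begin{equation}
\label{eq:criterion}
\sco{X}{\ell-1}{c}\leq n/2<\sco{X}{\ell}{d}
\quad\text{and}\quad
\sco{X}{\ell}{c}\leq\sco{X}{\ell}{d},
\end{equation}
then $X$ is a witness against~$c$. Conversely, if a witness $X$ against $c$ is decided on level~$\ell$, then \eqref{eq:criterion} holds for some $d\in X-\{c\}$.
\end{lemma}

\begin{definition}
The \emph{witness size} $\wit_{\mathcal E}(n)$ of an election system $\mathcal E$ is the least number $N$ such that, in every election with $n$ voters, each candidate against whom there is a witness has a witness of size at most $N$ against him or her.
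\end{definition}

\section{Results}
\label{sec:results}

\subsection{Overview}

\begin{theorem}
\label{thm:witness}
Both $\wit_{\mathrm{FV}}(n)$ and $\wit_{\mathrm{BV}}(n)$ are $n^{(1/2+o(1))n}$.
\end{theorem}

\begin{theorem}
\label{thm:table}
In the unique-winner model, each of the $14$ candidate control problems for fallback voting can be solved in time $m^{O(n)}$. Their complexity with parameter $n$ is given in Table~\ref{tab:results}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
Control by & Constructive & Destructive\\ \hline\hline
Adding an Unlimited Number of Candidates & $\wone$-hard & FPT\\ \hline
Adding a Limited Number of Candidates & $\wone$-hard & FPT\\ \hline
Deleting Candidates & $\wone$-hard & FPT\\ \hline
Partition of Candidates & TE: $\wone$-hard & TE: FPT\\
 & TP: $\wone$-hard & TP: $\wone$-hard\\ \hline
Run-off Partition of Candidates & TE: $\wone$-hard & TE: FPT\\
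 & TP: $\wone$-hard & TP: $\wone$-hard\\ \hline
\end{tabular}
\caption{Candidate control in fallback voting, parameterized by the number of voters. All $14$ problems are NP-hard by~\cite{EPR10}.}
\label{tab:results}
\end{table}

Theorem~\ref{thm:witness} is proved in Section~\ref{sec:witness}, and Theorem~\ref{thm:table} in Sections~\ref{sec:algorithms} and~\ref{sec:hardness}.

\subsection{Witness Size}
\label{sec:witness}

We begin with the systems to which fallback voting is compared in~\cite{EPR10}.\footnote{An SP-AV voter ranks all candidates and approves of an initial segment, and the candidates with the most approvals win. In a subelection with at least two candidates, a voter who would approve of everyone withdraws the approval of the last candidate, and a voter who would approve of no one approves of the first~\cite{ENR09}.}

\begin{proposition}
The witness size is at most $2$ for approval voting and at most $2n+2$ for plurality and SP-AV.
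\end{proposition}

\begin{proof}
Let $X$ be a witness against~$c$, and let $d\in X-\{c\}$ score at least as much as~$c$. For approval voting, $\{c,d\}$ is a witness. For the other two systems, also keep each voter's first and last candidate in~$X$. Each vote then gives $c$ and $d$ the same points as in~$X$.
\end{proof}

Let $\Delta(n)$ be the largest degree of a regular multi-hypergraph on $n$ vertices that has no proper nonempty regular subhypergraph. By Theorem~\ref{thm:av}, $\Delta(n)=n^{(1/2+o(1))n}$.

\begin{theorem}
\label{thm:upper}
$\wit_{\mathrm{FV}}(n)\leq 2n\Delta(n)+1$.
\end{theorem}

\begin{proof}
Let $X$ be a witness against~$c$. If no one in $X$ has a majority on any level, then $c$ together with a winner other than $c$ is a witness. Otherwise, fix $d$ and $\ell$ satisfying~\eqref{eq:criterion}.

For $y\in X$, let $F_y$ be the set of voters who have $y$ among their first $\ell$ entries in $(X,V)$. Form a multi-hypergraph on the voters with one edge $F_y$ for each $y$ with $F_y\neq\emptyset$. For each voter $v$ who approves of only $j<\ell$ members of~$X$, add $\ell-j$ copies of the edge~$\{v\}$. The result is $\ell$-regular.

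Removing a regular subhypergraph from a regular hypergraph leaves a regular one. So the edges can be split into regular parts, each of degree at most $\Delta(n)$. Take the part containing $F_d$ and, if $F_c\neq\emptyset$, the part containing~$F_c$. Their union is $\ell'$-regular for some $\ell'$ with $1\leq\ell'\leq2\Delta(n)$, so it has at most $n\ell'$ edges. Let $X'$ consist of $c$ and all $y$ whose edge lies in this union. Then $\|X'\|\leq 2n\Delta(n)+1$.

If a voter approves of at least $\ell$ members of~$X$, then exactly $\ell'$ of the first $\ell$ lie in~$X'$, and these are the first $\ell'$ entries of the vote in $(X',V)$. Any other voter approves of at most $\ell'$ members of~$X'$. Hence $\sco{X'}{\ell'}{y}=\sco{X}{\ell}{y}$ for all $y\in X'$. Moreover, a vote that has $c$ exactly in position $\ell$ in $(X,V)$ has $c$ exactly in position $\ell'$ in $(X',V)$. Thus $\sco{X'}{\ell'-1}{c}\leq\sco{X}{\ell-1}{c}$. By Lemma~\ref{lem:criterion}, $X'$ is a witness against~$c$.
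\end{proof}

For the lower bound, we build an election in which every witness yields an approximate solution of an ill-conditioned linear system. Almost every voter contributes one equation. We chain about $\log n$ copies of a smaller system, so that each candidate occurs in only $o(n)$ equations and cannot collect a majority from them.

\begin{construction}
\label{con:witness}
Let $n$ be sufficiently large. Put $h=\lfloor(n-1)/2\rfloor$, let $r$ be the largest odd integer not exceeding $n/\log n$, and put $K=\lfloor 2(h-r-2)/(r+1)\rfloor$. Then $Kr=(1-o(1))n$.

By Theorem~\ref{thm:av}, there is an invertible $r\times r$ matrix $M$ with entries in $\{0,1\}$ such that the largest absolute value $\chi$ of an entry of $M^{-1}$ is $r^{(1/2+o(1))r}$. After permuting rows and columns, we have $|(M^{-1})_{11}|=\chi$. Let $p=-M^{-1}e_1$, where $e_1$ is the first unit vector. Put $\sigma_i=1$ if $p_i\geq0$, and $\sigma_i=-1$ otherwise.

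We use $h$ \emph{upper rows} and $h$ \emph{lower rows}. Some of them are grouped into $K$ blocks. Block $s$ has the rows $(s,0),\ldots,(s,r)$, of which half are upper and half are lower. Row $(1,1)$ is upper. The remaining rows, at least $r+2$ of each kind, are \emph{spare}. We now create \emph{items}, each of which \emph{occupies} some rows.
\begin{enumerate}
\item[(a)] Put $t_1=(4r+1)\,|\det M|^K$ and $t_{s+1}=\chi t_s$. Create $t_1$ items of type $(0,1)$, called \emph{seeds}. For $1\leq s\leq K$ and $1\leq i\leq r$, create $t_s|p_i|$ items of type $(s,i)$. These numbers are integers because $(\det M)\,p$ is integral, and there are $t_s$ items of type $(s-1,1)$.

If $\sigma_i=1$, an item of type $(s,i)$ with $s\geq1$ occupies the rows $(s,u)$ with $u\geq1$ and $M_{ui}=1$. If $\sigma_i=-1$, it occupies all the other rows of block~$s$, including $(s,0)$. In addition, for $1\leq s\leq K$, the items of type $(s-1,1)$ occupy row $(s,1)$. Let $\lambda$ be the number of items created in this step.

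\item[(b)] For $u\geq 1$, row $(s,u)$ has $t_s(Mp+e_1)_u=0$ more occupants than row $(s,0)$. For each block, add items that occupy exactly the rows of that block, until each of these rows has $\lambda$ occupants.

\item[(c)] An item from step~(a) occupies at most $r+2$ rows so far. Let it also occupy spare rows of one kind, so that it occupies equally many upper and lower rows.

\item[(d)] Each spare row now has at most $\lambda$ occupants. The upper rows and the lower rows have the same total number of occupations, so they fall short of $\lambda$ by the same total amount. Add items that occupy one spare upper row and one spare lower row, until every row has $\lambda$ occupants.

\item[(e)] Assign to each lower row two items that do not occupy it, called its \emph{offsets}, using $2h$ distinct items in all. Let $4r+1$ of the offsets be seeds. This is possible because no seed occupies a lower row of a block and $K\geq4$. The other offsets are new items that occupy no row.
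\end{enumerate}
Let $A_i$ be the set of occupants of the $i$th upper row. Let $B_j$ consist of the occupants and the two offsets of the $j$th lower row. Thus $\|A_i\|=\lambda$ and $\|B_j\|=\lambda+2$. Every item occupies equally many upper and lower rows. It lies in at most $r+2$ of the sets $A_i$ and in at most $r+3$ of the sets~$B_j$.

The candidates are the items and two further candidates, $c$ and~$w$. There are $n$ votes, in which the dots stand for all remaining candidates in any order:
\begin{enumerate}
\item For each $i$, $1\leq i\leq h$, one vote \quad $c\ \ A_i\ \ w\ \ (B_i-A_i)\ \cdots$.
\item For each $j$, $1\leq j\leq h$, one vote \quad $B_j\ \ c\ \cdots$.
\item One vote \quad $w\ \ B_1\ \ c\ \cdots$.
\item If $n$ is even, one vote \quad $c\ \ w\ \cdots$.
\end{enumerate}
\end{construction}

The \emph{load} of a row in a set $X$ of candidates is the number of its occupants that lie in~$X$.

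\begin{lemma}
\label{lem:loads}
In the election of Construction~\ref{con:witness}, $w$ is the unique winner. If $X$ is a witness against~$c$, then $X$ contains at least $4r$ seeds, and the loads of any two rows in $X$ differ by at most~$2$.
\end{lemma}

\begin{proof}
Let $X$ be any set containing~$c$. Put
\[
a_i=\|X\cap A_i\|,\quad b_j=\|X\cap B_j\|,\quad \alpha=\max_i a_i,\quad \ell=1+\min_j b_j.
\]
The smallest majority is $\mu=n-h$. Candidate $c$ heads the $\mu-1$ votes of groups 1 and~4. In every other vote $c$ has position at least~$\ell$, with equality in the $j$th vote of group~2 whenever $b_j=\ell-1$. So $c$ first has a majority on level~$\ell$.

In each vote of groups 1 and~2, at least $\ell$ members of $X$ precede the dots. Hence the level~$\ell$ score of an item is at most $(r+2)+2(r+3)+2<\mu$, and no item wins. For the same reason, $w$ gets no points from group~2 up to level~$\ell$, and needs all $\mu$ other votes for a majority. Thus, if $w\in X$, then $w$ has a majority on a level $i\leq\ell$ if and only if $i\geq\alpha+2$, and its score is then exactly~$\mu$. In the full election, $\alpha+2=\lambda+2<\lambda+3=\ell$, so $w$ is the unique winner.

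Now let $X$ be a witness against~$c$. Then $w\in X$ and $\alpha+2\leq\ell$. If $\alpha+2<\ell$, then $b_j\geq\alpha+2$ for all~$j$. If $\alpha+2=\ell$, then $X$ is decided on level~$\ell$, where $c$ must score at most~$\mu$, so only one $j$ has $b_j=\ell-1$. In either case, $b_j\geq\alpha+2$ for all $j$ with at most one exception, for which $b_j=\alpha+1$.

Let $o_j$ be the number of offsets of the $j$th lower row that are missing from~$X$. That row has load $b_j-2+o_j$, and the $i$th upper row has load~$a_i$. The upper loads and the lower loads have the same sum, so
\[
\sum_{i=1}^h(\alpha-a_i)+\sum_{j=1}^h(b_j-\alpha-2)+\sum_{j=1}^h o_j=0.
\]
All $3h$ terms are nonnegative integers, except that one may equal~$-1$. It follows that at most one offset is missing, so $X$ contains at least $4r$ seeds. It also follows that the absolute values of the terms sum to at most~$2$. The absolute deviations of the loads from $\alpha$ therefore sum to at most~$2$ as well.
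\end{proof}

\begin{theorem}
\label{thm:lower}
For every sufficiently large $n$, there is a Bucklin election with $n$ voters and a candidate $c$ who is not a winner, such that every witness against $c$ has at least $n^{(1/2-o(1))n}$ candidates.
\end{theorem}

\begin{proof}
Take the election of Construction~\ref{con:witness}, and let $X$ be a witness against~$c$. For $1\leq s\leq K+1$, let $\tau_s$ be the number of items of type $(s-1,1)$ in~$X$. By Lemma~\ref{lem:loads}, $\tau_1\geq4r$.

Fix $s\leq K$, and let $x_i$ be $\sigma_i$ times the number of items of type $(s,i)$ in~$X$. The load of row $(s,u)$ minus the load of row $(s,0)$ is the $u$th entry of
\[
\eta=Mx+\tau_se_1.
\]
By Lemma~\ref{lem:loads}, $|\eta_u|\leq2$ for all~$u$. Since $x=M^{-1}\eta-\tau_sM^{-1}e_1$, we obtain
\[
\tau_{s+1}=|x_1|\geq\chi\tau_s-2r\chi.
\]
As $\chi\geq2$, induction gives $\tau_s\geq4r$ and $\tau_{s+1}\geq(\chi/2)\tau_s$ for all $s\leq K$. Hence
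\[
\|X\|\geq\tau_{K+1}\geq(\chi/2)^K=r^{(1/2-o(1))rK}=n^{(1/2-o(1))n},
\]
where the last step uses $Kr=(1-o(1))n$ and $\log r=(1-o(1))\log n$.
\end{proof}

Since $\wit_{\mathrm{BV}}(n)\leq\wit_{\mathrm{FV}}(n)$, Theorem~\ref{thm:witness} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. To read the example as a control scenario, let $c$ and $w$ be the qualified candidates. The chair can unseat $c$, and can elect $w$, by adding spoilers. Either goal takes at least $n^{(1/2-o(1))n}$ of them.

\subsection{Algorithms for Candidate Control}
\label{sec:algorithms}

We first show that none of the $14$ resistances extends to a constant number of voters, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{thm:xp}
Each of the $14$ candidate control problems for fallback voting can be solved in time $m^{O(n)}$.
\end{theorem}

\begin{proof}
A \emph{sketch} consists of a level $\ell\in\{1,\ldots,m\}$, a number $\sigma\in\{0,\ldots,n\}$, and two prefixes $P_v^{\ell-1}$ and $P_v^{\ell}$ of each vote~$v$. We require that $\sigma>n/2$ or $\ell=m$. Let $s^j(y)$ count the votes $v$ with $y\in P_v^j$, and put $W=\{y\in C\mid s^\ell(y)=\sigma\}$. A set $X$ \emph{fits} the sketch if
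\begin{itemize}
\item for all $v$ and $j\in\{\ell-1,\ell\}$, either $\|X\cap P_v^j\|=j$, or $P_v^j$ is the whole vote and $\|X\cap P_v^j\|\leq j$;
\item no $y\in X$ has $s^{\ell-1}(y)>n/2$ or $s^\ell(y)>\sigma$; and
\item $X\cap W\neq\emptyset$.
\end{itemize}
If $X$ fits, then $s^j(y)=\sco{X}{j}{y}$ for $y\in X$, and $X\cap W$ is the set of winners of~$X$. Every nonempty set fits some sketch. We add one sketch, with $W=\emptyset$, that only the empty set fits. There are $m^{O(n)}$ sketches, and fitting a given one is a condition on the sizes of the intersections of $X$ with $O(n)$ fixed sets.

A control action is a set $Y\subseteq C$, namely the chosen subelection or the part~$C_1$. Try all choices of a sketch for each of the at most three subelections held. In model TE, also guess for each first-round subelection whether it has exactly one winner. If it does not, use $\emptyset$ in place of its set $W$ when forming the final round. In a partition problem, the final round is then $(Y\cap W_1)\cup((C-Y)\cap W_2)$ for fixed sets $W_1$ and~$W_2$, where $W_2=C$ if there is no run-off.

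Whether a candidate $y$ takes part in any one subelection now depends only on whether $y\in Y$. So the correctness of the guesses, the chair's limit, and the chair's goal are determined by $O(n)$ counters with values in $\{0,\ldots,m\}$, to which the candidates contribute independently. Dynamic programming over the candidates finds all attainable vectors of counter values in time $m^{O(n)}$.
\end{proof}

\begin{theorem}
\label{thm:fpt}
For fallback voting, destructive control by adding candidates (limited or unlimited), by deleting candidates, and by partition or run-off partition of candidates in model TE can be solved in time $n^{O(n^2)}\cdot\poly(m)$.
\end{theorem}

\begin{proof}
Let $c$ be the distinguished candidate. Each problem asks for a witness $X$ against $c$ that contains a given set and whose size lies in a given interval. For the two partition problems, any witness will do, as observed in~\cite{HHM20}. Indeed, $C_1=X$ eliminates~$c$, and if there is no witness, then $c$ is the unique winner of every round in which he or she takes part.

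If $c$ has at most $n/2$ approvals, then a set containing $c$ is a witness exactly if it contains another candidate with at least as many approvals. This case is solvable in polynomial time. Otherwise, every set containing $c$ is decided on some level, and Lemma~\ref{lem:criterion} characterizes the witnesses.

Try each $d\neq c$ and each of the $8^n$ choices of the three sets of voters counted by $\sco{X}{\ell-1}{c}$, $\sco{X}{\ell}{c}$, and $\sco{X}{\ell}{d}$. Discard a choice if it violates~\eqref{eq:criterion} or counts a voter for a candidate that the voter does not approve of. Introduce an integer variable $\ell\in[1,m]$ and variables $x_y\in\{0,1\}$ indicating $y\in X$. Fix $x_y=1$ for $c$, for $d$, and for all candidates that $X$ must contain. The position of $c$ or $d$ in a vote listing it is one plus the sum of the $x_y$ over its predecessors. So the choice and the size bounds amount to at most $3n+2$ linear inequalities with coefficients in $\{-1,0,1\}$. Add bounded slack variables and apply Theorem~\ref{thm:ew}.
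\end{proof}

\subsection{Hardness of Candidate Control}
\label{sec:hardness}

All our reductions pass through the following problem.
\begin{description}
\item[Name:] Guarded Hitting Set.
\item[Instance:] A set $B$; a positive integer $k$ in unary; subsets $S_1,\ldots,S_s$ of $B$ with demands $q_1,\ldots,q_s\in\{0,\ldots,k\}$; lists $L_1,\ldots,L_t$, each of distinct elements of~$B$; and a set $E$ that is either empty, or equal to $S_1$ and disjoint from $S_2,\ldots,S_s$.
\item[Question:] Is there a \emph{solution}, i.e., a set $Y\subseteq B$ with $\|Y\|\leq k$ and $\|Y\cap S_j\|\geq q_j$ for all~$j$, such that no list restricted to $Y$ begins with an element of~$E$?
\end{description}

\begin{lemma}
\label{lem:ghs}
Guarded Hitting Set is $\wone$-hard with parameter $s+t+\log k$.
\end{lemma}

\begin{proof}
We reduce from Multicolored Clique (Theorem~\ref{thm:clique}). Let a graph with $\kappa\geq2$ independent color classes and edge set $E$ be given. Let $B$ consist of its vertices and edges, and put $k=\kappa+\binom{\kappa}{2}$. The set $S_1=E$ has demand $\binom{\kappa}{2}$, and each color class is a set with demand~$1$. Write $E(u)$ for the set of edges at~$u$. For each class $\{u_1,\ldots,u_p\}$, take the two lists
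\[
u_1\ E(u_1)\ \cdots\ u_p\ E(u_p)
\qquad\text{and}\qquad
u_p\ E(u_p)\ \cdots\ u_1\ E(u_1).
\]
A set of size at most $k$ that meets the demands consists of one vertex per class and $\binom{\kappa}{2}$ edges. The two lists of a class both begin with its chosen vertex if and only if no chosen edge meets another vertex of that class. So the solutions correspond to the $\kappa$-cliques. Finally, $s+t+\log k=O(\kappa)$.
\end{proof}

\begin{construction}
\label{con:main}
Given an instance of Guarded Hitting Set, let $g$ be least with $2^g\geq k+4$. Take pairwise disjoint sets $D_j$ and $D'_j$ of $2^j$ new candidates each, for $0\leq j<g$. Put $D=\bigcup_jD_j$, $D'=\bigcup_jD'_j$, and $H=D-D_0$. Thus $\|H\|=2^g-2\geq k+2$. For a set~$P$, let $P^{(i)}$ be $P$ with some $i$ members removed. The $a=2g+1$ \emph{upper sets} are $B\cup H^{(k)}$ and, for $0\leq j<g$,
\[
(D-D_j)\cup\bigcup_{i<j}D'_i
\qquad\text{and}\qquad
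(D'-D'_j)\cup\bigcup_{i<j}D_i.
\]
The $b=s+2$ \emph{lower sets} are $D$, $D'$, and $S_j\cup D^{(q_j)}$ for $1\leq j\leq s$. Within each of these sets, the members of $E$ are ranked first.

The candidate set is $B\cup D\cup D'\cup\{c,w\}$. Put $T=4t+3$. The votes are:
\begin{enumerate}
\item For each upper set $A$, two votes \quad $A\ \ w$.
\item For each lower set $A$, two votes \quad $A\ \ c$.
\item For each list $L_i$, four votes \quad $H\ \ L_i$.
\item $2b+2$ votes \quad $H\ \ c$.
\item $T$ votes \quad $H\ \ w\ \ c$.
\item A further $h$ votes, where $h$ is the number of votes in groups 1--5. The $i$th is \quad $c\ \ w\ \ E$, \quad with $c$ omitted if $i>h-2b$, with $w$ omitted if $i>h+3-2a-T$, and with $E$ omitted if $i>h-4$.
\end{enumerate}
There are $2h=O(s+t+\log k)$ voters, and the smallest majority is $h+1$.
\end{construction}

For a set $X$ of candidates, put $\delta=\|X\cap H\|$. We say that $X$ \emph{violates} an upper set $A$ if $\|X\cap A\|>\delta$, and a lower set $A$ if $\|X\cap A\|\leq\delta$. Let $u$ and $v$ be the numbers of violated upper and lower sets, respectively. For $e\in X\cap E$, let $f(e)$ be the number of lists that begin with $e$ when restricted to~$X$. Call $X$ \emph{good} if $D\cup D'\subseteq X$ and $X\cap B$ is a solution.

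\begin{lemma}
\label{lem:tests}
We have $u=v=0$ if and only if $D\cup D'\subseteq X$, $\|X\cap B\|\leq k$, and $X\cap B$ meets all demands. Hence $X$ is good if and only if $u=v=0$ and $f(e)=0$ for all $e\in X\cap E$.
\end{lemma}

\begin{proof}
If $u=v=0$, comparing the lower sets $D$ and $D'$ with the upper sets gives
\[
\|X\cap D_j\|\geq1+\sum_{i<j}\|X\cap D'_i\|
\quad\text{and}\quad
\|X\cap D'_j\|\geq1+\sum_{i<j}\|X\cap D_i\|.
\]
By induction on~$j$, both left-hand sides equal~$2^j$, so $D\cup D'\subseteq X$.

Now let $X$ be any set containing $D\cup D'$, so that $\delta=2^g-2$. Neither $D$, nor $D'$, nor any of the $2g$ displayed upper sets is violated. The set $B\cup H^{(k)}$ is violated exactly if $\|X\cap B\|>k$, and $S_j\cup D^{(q_j)}$ is violated exactly if $\|X\cap S_j\|<q_j$.
\end{proof}

\begin{lemma}
\label{lem:main}
Let $X$ be a set of candidates in Construction~\ref{con:main}.
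\begin{enumerate}
\item If $c\in X$ and $w\notin X$, then $c$ is the unique winner of~$X$.
\item If $c,w\in X$, then $w$ is a winner of $X$ if and only if $X$ is good, and in that case $w$ is the unique winner.
\item If $w\in X\subseteq B\cup\{w\}$, then $w$ is the unique winner of~$X$.
\end{enumerate}
\end{lemma}

\begin{proof}
No candidate has more than $h$ approvals outside groups 3--5, and those not in $E\cup\{c,w\}$ have at most $h$ approvals in total. In groups 3--5, the first $\delta$ positions are filled by~$H$. So no one has a majority before level $\delta+1$. For those of $c$, $w$, and $e\in E$ that lie in~$X$, we have
\begin{align}
\sco{X}{\delta+1}{c}&=h+2+2v+\begin{cases}0&\text{if }w\in X,\\ T&\text{if }w\notin X,\end{cases}\label{eq:c}\\
\sco{X}{\delta+1}{w}&\leq h+3-2u,\label{eq:w}\\
\sco{X}{\delta+1}{e}&\leq h+4f(e).\label{eq:e}
\end{align}
If $u=v=0$, then \eqref{eq:w} and~\eqref{eq:e} are equalities. Indeed, Lemma~\ref{lem:tests} then gives $\delta\geq k+2$ and $\|X\cap E\|\leq k$, so all approvals of $w$ and $e$ in groups 1, 2, and~6 lie within the first $\delta+1$ positions.

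By~\eqref{eq:c}, every set containing $c$ is decided on level $\delta+1$. Part~1 follows because $h+2+T>h+4t$. For part~2, if $u>0$ or $v>0$, then $c$ scores more than~$w$. If $u=v=0$, then $w$ scores $h+3$, $c$ scores $h+2$, and $e$ scores $h+4f(e)$, and the claim follows from Lemma~\ref{lem:tests}. In part~3, $w$ heads all of the $h+3$ votes that list it, except possibly the two for $B\cup H^{(k)}$. So $w$ has a majority on level~1.
\end{proof}

\begin{theorem}
\label{thm:constructive}
All seven constructive candidate control problems for fallback voting are $\wone$-hard with parameter~$n$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:ghs} and Construction~\ref{con:main}, with distinguished candidate~$w$. For adding candidates, let $c$ and $w$ be qualified and allow all spoilers to be added. Part~2 of Lemma~\ref{lem:main} shows that this reduction is correct.

For the four partition problems, we claim that there is a solution if and only if the chair can succeed.

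From left to right: For a solution~$Y$, put $C_1=Y\cup D\cup D'\cup\{c,w\}$ and $C_2=B-Y$. Then $w$ is the unique winner of $C_1$ by part~2, and of the final round by part~3.

From right to left: Suppose $w$ wins the final round. If $c$ and $w$ share a first-round subelection, then $w$ is a winner there. If they do not, then $c$ reaches the final round, either directly or by part~1. In both cases $w$ is a winner of a set containing~$c$, and this set is good by part~2.

For deleting candidates, we protect $c$ by cloning. Replace $c$ in every vote by the same list of $\|B\|+1$ clones. Put a set $Z$ of $2\|B\|$ new candidates at the front of every vote of groups 1--5. Let the deletion limit be~$\|B\|$.

After any permitted deletion, some clone remains, and so do $\zeta\geq\|B\|$ members of~$Z$. Let $X$ be the remaining set, with $Z$ omitted and the clones replaced by~$c$. Identify the first remaining clone with~$c$; no other clone scores more on any level. Members of $Z$ have only $h$ approvals. In groups 1--5, where $c$ occurs only in last place, all positions grow by exactly~$\zeta$. In group~6, $c$ stays first and the other positions grow by at most $\|B\|\leq\zeta$. So no one has a majority before level $\delta+1+\zeta$, and \eqref{eq:c}--\eqref{eq:e} hold on that level, again with equality if $u=v=0$. Therefore $w$ is the unique winner if and only if $X$ is good. For a solution~$Y$, deleting $B-Y$ is permitted and makes $X$ good.
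\end{proof}

Destructive control by partition in model TP needs another idea, because a witness can be found by Theorem~\ref{thm:fpt}. We arrange that witnesses are plentiful but hard to bring into the final round. The despised candidate $z$ never loses. He or she is tied if and only if exactly one of two \emph{twins}, $w$ and~$w'$, is present.

\begin{construction}
\label{con:twins}
Keep the sets of Construction~\ref{con:main} and add two candidates, $w'$ and~$z$. Now put $T=2a+2b+4t+8$. The votes are:
\begin{enumerate}
\item For each upper set $A$ and each $x\in\{w,w',z\}$, two votes \quad $A\ \ x$.
\item For each lower set $A$, two votes \quad $A\ \ c$.
\item For each list $L_i$, four votes \quad $H\ \ L_i$.
\item $2b+2$ votes \quad $H\ \ c$.
\item $T$ votes \ $H\ \ w\ \ w'$, \ $T$ votes \ $H\ \ w'\ \ w$, \ and $2T$ votes \ $H\ \ z$.
\item For each of the eight sets $J\subseteq D_1\cup\{c\}$, one vote \ $(H-D_1)\ \ J\ \ z$ \ and one vote
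\[
(H-D_1)\ \ J\ \ w\ \ w'\ \text{ if $\|J\|$ is even},\qquad
(H-D_1)\ \ J\ \ w'\ \ w\ \text{ if $\|J\|$ is odd}.
\]
\item A further $h$ votes, where $h=6a+4b+4t+4T+18$ is the number of votes in groups 1--6. Define the integer $\beta$ by
\[
2\beta=h-4-2a-T=4a+4b+4t+3T+14.
\]
Start with $\beta$ votes \ $w\ \ z\ \ w'$, \ $\beta$ votes \ $w'\ \ z\ \ w$, \ and $h-2\beta$ empty votes. Append $c$ to $h-2b-8$ of these $h$ votes, and then append $E$ to $h-8$ of them.
\end{enumerate}
Again there are $2h=O(s+t+\log k)$ voters.
\end{construction}

\begin{lemma}
\label{lem:twins}
Let $X$ be a set of candidates in Construction~\ref{con:twins}.
\begin{enumerate}
\item If $X$ contains exactly one twin, then its winners are that twin and, if present,~$z$.
\item If $X$ contains $z$ and either both twins or neither, then $z$ is its unique winner.
\item If $X$ contains both twins but not~$z$, then exactly one twin is a winner if and only if $c\in X$ and $X$ is good.
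\end{enumerate}
\end{lemma}

\begin{proof}
Outside groups 3--5, each of $w$, $w'$, and $z$ has $2a+8+2\beta=h+4-T\leq h$ approvals, while $c$ and each $e\in E$ have~$h$. All other candidates have at most $h$ approvals in total. As before, no one has a majority before level $\delta+1$. In total, $c$ has $h+2b+2$ approvals and each $e\in E$ has at most $h+4t$.

In parts 1 and~2, $X$ contains a candidate $x$ who is either $z$ or the only twin in~$X$. On level $\max\{\delta+1,2\}$, groups 5 and~7 alone give $x$ the score
\[
2T+2\beta=h+2b+4t+4.
\]
This is a majority and exceeds the total approvals of $c$ and of each~$e$. The set $X$ can be decided earlier only if $\delta=0$, on level~1. There, $c$ scores at most $(h-2\beta)+4b+10\leq h$, and each $e$ scores at most $(h-2\beta)+4t+8\leq h$. Hence all winners of $X$ lie in $\{w,w',z\}$.

If $X$ contains $z$ and exactly one twin, these two have equal scores on every level within each group. This proves part~1. Part~2 is clear if neither twin is present, so suppose both are. In groups 1, 5, and~6, $z$ scores at least as much as either twin on every level. From level~2 on, the same holds in group~7. If $\delta\geq1$, then $X$ is decided on level $\delta+1$, where $z$ leads each twin by $T$ in group~5. If $\delta=0$, then a twin scores at most $\beta+T+2a+8=h+4-\beta\leq h$ on level~1, and on level~2, $z$ leads each twin by $\beta$ in group~7. This proves part~2.

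For part~3, suppose first that some $y\in D_1\cup\{c\}$ is missing from~$X$. Two sets $J$ that differ only in $y$ then give the same prefix in group~6, followed by the twins in opposite orders. The other groups also treat the twins alike. So the twins have equal scores on every level, and both or neither of them win.

Now suppose that $D_1\cup\{c\}\subseteq X$, so $\delta\geq2$. On level $\delta+1$, a vote of group~6 that lists the twins counts both if $\|J\|\leq1$, only $w$ if $\|J\|=2$, and neither if $\|J\|=3$. This group thus gives $7$ points to $w$ and $4$ to~$w'$. All approvals of $c$ in groups 6 and~7 count on this level. The level $\delta+1$ scores of $c$, $w$, and $w'$ are therefore
\[
h+2+2v,\qquad h+3-2u,\qquad\text{and}\qquad h-2u.
\]
Each $e\in X\cap E$ scores at most $h+4f(e)$. Equality holds if $u=v=0$, since then $k+3\leq\delta+1$. So $X$ is decided on level $\delta+1$, and $w'$ does not win. By Lemma~\ref{lem:tests}, $w$ wins if and only if $X$ is good.
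\end{proof}

\begin{theorem}
\label{thm:tp}
For fallback voting in the unique-winner model, destructive control by partition and by run-off partition of candidates in model TP are $\wone$-hard with parameter~$n$.
\end{theorem}

\begin{proof}
Use Construction~\ref{con:twins} with distinguished candidate~$z$. By parts 1 and~2 of Lemma~\ref{lem:twins}, $z$ always reaches the final round, and the chair succeeds if and only if exactly one twin reaches it. We claim that there is a solution if and only if this can be arranged.

From left to right: For a solution~$Y$, put $C_1=Y\cup D\cup D'\cup\{c,w,w'\}$. By part~3, exactly one twin survives.

From right to left: Suppose exactly one twin reaches the final round. By part~1, a twin who does not share a first-round subelection with the other twin always reaches it. So both twins lie in one first-round subelection~$X$. By part~2, $z\notin X$. By part~3, $X$ is good, so $X\cap B$ is a solution.
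\end{proof}

This completes the proof of Theorem~\ref{thm:table}. Construction~\ref{con:main} also shows what it would take to improve the quadratic exponent in Theorem~\ref{thm:fpt}.

\begin{corollary}
\label{cor:ilp}
Fix any of the five problems in Theorem~\ref{thm:fpt}. It can be solved in time $2^{O(n^{2-\varepsilon})}\poly(m)$ for some $\varepsilon>0$ if and only if the equivalent statements on integer programming in Theorem~\ref{thm:rw} hold.
\end{corollary}

\begin{proof}
From right to left: Use the faster algorithm in the proof of Theorem~\ref{thm:fpt}.

From left to right: Consider a system $Ax=q$, $x\in\{0,1\}^\nu$, with $A\in\{0,1\}^{r\times\nu}$ and $\nu\leq r^{O(r)}$. We may assume that $0\leq q_i\leq\nu$. Following~\cite{RW24}, let $B$ consist of the $\nu$ columns and $\nu$ dummies, and put $k=\nu$. If row $i$ has support~$P_i$, give $P_i$ the demand $q_i$ and give $B-P_i$ the demand $\nu-q_i$. Let $E=\emptyset$ and $t=0$. This instance has a solution if and only if the system does.

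Construction~\ref{con:main} now has $O(\nu)$ candidates and $O(r+\log\nu)=O(r\log r)$ voters. Only $c$ and $w$ can win a set containing~$c$. So, by Lemma~\ref{lem:main}, the witnesses against $c$ are the good sets containing $c$ and~$w$. Take $c$ as the distinguished candidate, let $c$ and $w$ be the qualified candidates, and set any limit to~$m$. The chair succeeds exactly if the system is solvable, and the assumed algorithm decides this in time $2^{O(r^{2-\varepsilon/2})}\poly(\nu)$.
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:concl}

Fallback voting, plurality, and SP-AV resist the same types of candidate control, but the attacks they admit differ greatly in size. For plurality and SP-AV, a linear number of candidates suffices to witness any defeat. For fallback and Bucklin voting, the worst case is $n^{(1/2+o(1))n}$. With the number of voters as the parameter, and assuming $\mathrm{FPT}\neq\wone$, exactly nine of the $14$ candidate control problems shown NP-hard in~\cite{EPR10} are not fixed-parameter tractable.

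The reductions behind these nine results turn the search for a $\kappa$-clique into an election with $O(\kappa)$ voters and polynomially many candidates. An algorithm with running time $f(n)\,m^{o(n)}$ for any of the nine problems would therefore find multicolored $\kappa$-cliques in $N$-vertex graphs in time $f'(\kappa)\,N^{o(\kappa)}$.\footnote{Such statements are usually phrased as consequences of the Exponential Time Hypothesis. A refutation of that hypothesis has recently been claimed, as reported in~\cite{DRW26}. None of our results assumes it.}

Two questions remain. First, Constructions~\ref{con:main} and~\ref{con:twins} use disapproval, so we have not shown that the nine $\wone$-hardness results carry over to Bucklin voting. The algorithms and Theorem~\ref{thm:witness} do apply to it. Second, Theorem~\ref{thm:witness} determines the logarithm of the witness size only up to a factor $1+o(1)$. Is the witness size $n^{n/2}$ up to a factor $2^{O(n)}$?

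\appendix

\section{Earlier Results Used in Section~\ref{sec:results}}

A multi-hypergraph is a multiset of nonempty subsets of a vertex set, called edges. It is $d$-regular if every vertex lies in exactly $d$ edges. A subhypergraph is a submultiset of the edges, on the same vertex set.

\begin{theorem}[\cite{AV97}]
\label{thm:av}
\begin{enumerate}
\item The largest absolute value of an entry of $M^{-1}$, over all invertible $M\in\{0,1\}^{r\times r}$, is $r^{(1/2+o(1))r}$.
\item The largest degree of a regular multi-hypergraph on $n$ vertices without a proper nonempty regular subhypergraph is $n^{(1/2+o(1))n}$.
\end{enumerate}
\end{theorem}

A \emph{bounded integer program with $r$ rows} asks for an integer vector $x$ with $Ax=q$ that obeys given lower and upper bounds on each variable. Here $A$ is an integer matrix with $r$ rows whose entries are bounded in absolute value by a constant.

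\begin{theorem}[\cite{EW20}]
\label{thm:ew}
Bounded integer programs with $r$ rows can be solved in time $r^{O(r^2)}$ times a polynomial in the input size.
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{RW24}}]
\label{thm:rw}
The following statements are equivalent.
\begin{enumerate}
\item For some $\varepsilon>0$, bounded integer programs with $r$ rows can be solved in time $2^{O(r^{2-\varepsilon})}$ times a polynomial in the input size.
\item For some $\varepsilon>0$, systems $Ax=q$, $x\in\{0,1\}^\nu$, with $A\in\{0,1\}^{r\times\nu}$ and $\nu\leq r^{O(r)}$ can be solved in time $2^{O(r^{2-\varepsilon})}\poly(\nu)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{FHRV09}]
\label{thm:clique}
Multicolored Clique, which asks whether a graph whose vertices are partitioned into $\kappa$ independent sets has a clique of size~$\kappa$, is $\wone$-hard with parameter~$\kappa$.
\end{theorem}

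\end{document}
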